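# CONVERGENT INFIMA OF CONVEX FUNCTIONS, REFLEXIVITY, AND THE RADON–NIKODÝM PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\langle f_n\rangle$ be a sequence of proper, lower semicontinuous, convex functions on a normed space $X$. Suppose only that $\inf(f_n+g)$ has a finite limit for each Lipschitz convex function $g$. We show that Fenchel duality passes to the limit, and that all such sequences converge in Beer's affine topology if and only if $X$ is reflexive. On a separable reflexive space, joint convergence in law of these infima to finite limits forces random convex functions to converge in law in the Mosco topology. For minimizers of uniformly well posed random problems on a separable Banach space, the corresponding statement is equivalent to the Radon–Nikodým property. In particular, such a space has this property if and only if random vectors $Z_n$ converge in law whenever the real variables $g(Z_n)$ do so for every Lipschitz convex $g$.

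## INTRODUCTION

Let $\Gamma(X)$ denote the proper, lower semicontinuous, convex functions on a real normed space $X$. A sequence $\langle f_n\rangle$ in $\Gamma(X)$ is *Mosco convergent* to $f\colon X\to(-\infty,\infty]$ if

(i) each $x$ is the norm limit of a sequence $\langle z_n\rangle$ with $\limsup f_n(z_n)\le f(x)$;

(ii) $f(x)\le\liminf f_{n_k}(x_k)$ whenever $n_1<n_2<\cdots$ and $x_k\to x$ weakly.

Mosco convergence does not guarantee convergence of infima. Beer [3] repaired this with the *affine topology* $\tau_A$, the weakest topology on $\Gamma(X)$ for which $f\mapsto\inf f$ and all the maps $f\mapsto f+g$, with $g$ continuous and convex, are continuous. Thus $f_n\to f$ in $\tau_A$ exactly when $\inf(f_n+g)\to\inf(f+g)$ for all such $g$.

This description compares the sequence with a limit that is already at hand. So do the descriptions of slice convergence in [4] and the recent duality theorems of [8]. Attouch's complete metric for Mosco convergence [1] needs no limit, but it asks for norm convergence of solutions. We ask what follows if we know only that the *numbers* $\inf(f_n+g)$ converge.

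In infinite dimensions there is no compactness to supply a limit. For example, let $f_n$ be the indicator function of the $n$th unit vector of $\ell_2$. The conjugates and the Moreau envelopes converge pointwise, and given any countable family of Lipschitz perturbations, all the corresponding infima converge along some subsequence. Yet no subsequence is Mosco convergent.

We show that the Lipschitz convex perturbations, taken all together, leave no room for such behavior. If all the infima have finite limits, these limits obey the Fenchel duality formula in any normed space (Theorem 3.2). A $\tau_A$-limit always exists precisely when $X$ is reflexive (Theorem 3.3). In reflexive spaces we obtain a Cauchy criterion for Mosco convergence that mentions only values (Corollary 3.4). In separable reflexive spaces we obtain a criterion for convergence in law of random convex functions, in which tightness in $\Gamma(X)$ is a conclusion rather than a hypothesis (Theorem 4.2).

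Our deepest result concerns random minimizers. For the indicator function of a random point $Z_n$, the perturbed infimum is $g(Z_n)$. Suppose $X$ is a separable Banach space, the $Z_n$ are uniformly bounded, and $Eg(Z_n)$ converges for every Lipschitz convex $g$. We prove that the limits are those along a martingale (Theorem 5.3), although no dependence structure is assumed. It follows that the Cramér–Wold theorem holds in $X$, with Lipschitz convex functionals in place of linear ones and no prescribed limit, exactly when $X$ has the Radon–Nikodým property. The same property governs almost sure convergence, and convergence in law of minimizers of uniformly well posed problems (Theorem 5.4).

The closest earlier results known to us are the following. By a classical theorem of A. D. Alexandrov, probability measures on a Polish space converge weakly once the integrals of all bounded continuous functions converge. Bounded Lipschitz functions suffice; see Pachl [12] and Hille, Szarek, Worm and Ziemlańska [11]. Cepedello Boiso [6] showed that Lipschitz functions can be approximated uniformly on bounded sets by differences of convex functions exactly in superreflexive spaces. For those spaces the positive part of Theorem 5.4 can be deduced from these results, but that route is closed in all others. Chatterji [7] characterized the Radon–Nikodým property by martingale convergence, and we use his theorem. Talagrand [14] found martingale structure in sequences that satisfy an asymptotic martingale condition, and [9] passes from scalar to norm convergence for martingales whose limit is given. Reflexivity was tied to other aspects of Mosco convergence by Beer and Borwein [5]. Our Lemma 2.3 adapts the classical gliding hump argument behind the theorems of Schur and Nikodým, with suprema in place of sums.

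## 2. PRELIMINARIES

We write $X'$ for the dual of $X$, $B$ for the closed unit ball of $X$, and $f^*$ for the conjugate of $f$. Let $\mathscr L$ be the set of Lipschitz convex functions $X\to\mathbb R$. Affine functions are understood to be continuous, and a *polyhedral* function is a maximum of finitely many of them. Put
$$v(f,g)=\inf(f+g),\qquad r_x=\|\cdot-x\|\qquad(f\in\Gamma(X),\ g\in\mathscr L,\ x\in X).$$
Since $g$ is continuous, the Fenchel duality theorem gives
$$v(f,g)=\max\{v(f,b): b\text{ affine},\ b\le g\}.\tag{2.1}$$

By [3, Lemma 2.2], $\tau_A$ is generated by the sets $\{h:\inf(h-b)>0\}$, with $b$ affine, and the sets $\{h:\inf_W h<\alpha\}$, with $W$ open and $\alpha$ real. The following fact is implicit in the proof of [3, Theorem 3.3].

**Lemma 2.1.** *A sequence $\langle f_n\rangle$ is $\tau_A$-convergent to $f\in\Gamma(X)$ if and only if $v(f_n,g)\to v(f,g)$ for each $g\in\mathscr L$.*

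*Proof.* Necessity follows from [3, Lemmas 3.1 and 3.2]. For sufficiency, subbasic sets of the first kind are immediate. Suppose $x\in W$ and $f(x)<\alpha$. Choose an affine $b$ with $\inf(f-b)>0$, and let $t>\operatorname{Lip}b$. For large $n$ we have $f_n\ge b$, and there is $z$ with $f_n(z)+t\|z-x\|<\alpha$. Then $(t-\operatorname{Lip}b)\|z-x\|<\alpha-b(x)$, so $z\in W$ if $t$ was chosen large enough. $\square$

**Lemma 2.2.** *Let $f_n\in\Gamma(X)$, and let $T\subset(0,\infty)$ be unbounded. Suppose that for all $t\in T$ and $x\in X$ the limit $e_t(x)=\lim v(f_n,tr_x)$ exists and is finite, and that*
$$e_t(x)\le\liminf f_{n_k}(x_k)\quad\text{whenever }n_1<n_2<\cdots\text{ and }x_k\to x\text{ weakly}.\tag{2.2}$$
*Then $\langle f_n\rangle$ is Mosco convergent to the lower semicontinuous convex function $f=\sup_{t\in T}e_t$. If $X$ is reflexive, $f$ is proper.*

*Proof.* Each $e_t$ is convex and $t$-Lipschitz, and (2.2) gives (ii). To prove (i), suppose $f(x)<\infty$. Fix $s\in T$ and $c<e_s(x)$, so that $f_n\ge c-sr_x$ for large $n$. Take $t_j\in T$ tending to infinity. Choose $N_1<N_2<\cdots$ and points $z_n$ such that
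$$f_n(z_n)+t_j\|z_n-x\|<f(x)+1/j\qquad(N_j\le n<N_{j+1}).$$
Then $(t_j-s)\|z_n-x\|\le f(x)+1-c$ for large $n$, and (i) follows.

Now take $s<t$ in $T$. For large $n$ there is $z_n$ with $f_n(z_n)+t\|z_n\|<e_t(0)+1$, while $f_n(z_n)+s\|z_n\|>e_s(0)-1$. So $\langle z_n\rangle$ is bounded. If $X$ is reflexive, a subsequence converges weakly, and $f$ is finite at its limit. $\square$

**Definition.** A functional $\Phi\colon\mathscr L\to[-\infty,\infty]$ is *admissible* if the following holds. Whenever $\Phi(g)<\alpha\in\mathbb R$ and $L>0$, there are a finite set $S\subset X$ and $\eta>0$ such that $\Phi(h)<\alpha$ for each $L$-Lipschitz $h\in\mathscr L$ with $h\le g+\eta$ on $S$.

Admissible functionals are increasing. For $f\in\Gamma(X)$, the functional $v(f,\cdot)$ is admissible, with $S$ a single point. All our results depend on the next lemma.

**Lemma 2.3.** *Let admissible functionals $\Phi_n$ converge pointwise on $\mathscr L$ to $\Phi$. Let $\mathscr H\subset\mathscr L$ be closed under finite maxima and have a common Lipschitz constant. Let $\sup_{\mathscr H}\Phi<\alpha\in\mathbb R$ and $h_0\in\mathscr H$. Then there are a finite set $S\subset X$, $\eta>0$ and $N$ such that*
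$$\Phi_n(h)\le\alpha\quad\text{whenever }n\ge N,\ h\in\mathscr H,\text{ and }h\le h_0+\eta\text{ on }S.$$

*Proof.* Suppose not. Let $L$ be the common Lipschitz constant, and fix $\beta$ with $\sup_{\mathscr H}\Phi<\beta<\alpha$.

Given $h_0,\dots,h_{k-1}\in\mathscr H$, let $G_k$ be their maximum, and choose $m_k\ge k$ with $\Phi_{m_k}(G_k)<\beta$. Let $S_k,\eta_k$ be furnished by admissibility for this inequality and the constant $L$. We may arrange that $0\in S_1\subset S_2\subset\cdots$ and $\eta_1\ge\eta_2\ge\cdots$. By our supposition there are $n_k\ge k$ and $h_k\in\mathscr H$ with
$$h_k\le h_0+\eta_k\text{ on }S_k,\qquad \Phi_{n_k}(h_k)>\alpha.$$

Put $G=\sup_{k\ge0}h_k$. As $G(0)\le h_0(0)+\eta_1$, the function $G$ is finite, convex and $L$-Lipschitz. Moreover $G\le G_k+\eta_k$ on $S_k$. Hence $\Phi_{m_k}(G)<\beta$ and $\Phi_{n_k}(G)>\alpha$ for every $k$, which contradicts the convergence of $\langle\Phi_n(G)\rangle$. $\square$

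## 3. LIMITS OF VALUES AND THE AFFINE TOPOLOGY

We first show that a limit of values is determined by finite dimensional perturbations.

**Theorem 3.1.** *Let $X$ be a normed space and $f_n\in\Gamma(X)$. Suppose that $V(g)=\lim v(f_n,g)$ exists in $[-\infty,\infty]$ for each $g\in\mathscr L$. Then*
$$V(g)=\sup\{V(p):p\text{ polyhedral},\ p\le g\}\qquad(g\in\mathscr L).\tag{3.1}$$
*If $V(t\|\cdot\|)$ is finite for all large $t$, then $\langle f_n\rangle$ is Mosco convergent to a lower semicontinuous convex function $f\colon X\to(-\infty,\infty]$, which is proper when $X$ is reflexive.*

*Proof.* Let $K$ be the set of affine minorants of $g$, with the topology of pointwise convergence, and let $\mathscr H$ be the set of their finite maxima. Clearly $V(g)\ge\sup_{\mathscr H}V$.

Let $\alpha>\sup_{\mathscr H}V$ be real. For each $b\in K$, apply Lemma 2.3 with $h_0=b$ to obtain $S_b,\eta_b,N_b$. The open sets
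$$O_b=\{b'\in K:b'<b+\eta_b\text{ on }S_b\}$$
cover $K$. Since $K$ has a common Lipschitz constant, any one of them contains $\{b'\in K:b'(0)<-R\}$ for some $R$. The remainder of $K$ is compact by Alaoglu's theorem, so finitely many $O_b$ cover $K$. Thus, for all large $n$, we have $v(f_n,b)\le\alpha$ for every $b\in K$. By (2.1), $V(g)\le\alpha$. This proves (3.1).

Now let $x_k\to x$ weakly, and let $p\le tr_x$ be polyhedral. Since $p(x_k)\to p(x)\le0$, we have $V(p)\le\liminf f_{n_k}(x_k)$. So (3.1) gives (2.2), and Lemma 2.2 applies. $\square$

When the limits are finite, they can be described completely.

**Theorem 3.2.** *Let $X$ be a normed space and $f_n\in\Gamma(X)$. Suppose that $V(g)=\lim v(f_n,g)$ exists and is finite for each $g\in\mathscr L$, and put $\varphi(y)=\lim f_n^*(y)=-V(-y)$. Then:*

(1) *$V(g)=\sup_{y\in X'}\{-\varphi(-y)-g^*(y)\}$ for each $g\in\mathscr L$;*

(2) *there is an increasing sequence $\langle h_m\rangle$ in $\Gamma(X)$ with $V(g)=\lim v(h_m,g)$ for each $g\in\mathscr L$;*

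(3) *$\langle f_n\rangle$ is $\tau_A$-convergent if and only if $\varphi$ is weak\* lower semicontinuous.*

*Proof.* (1) Let $p=\max(b_1,\dots,b_r)$ with each $b_i$ affine. Write $b_\lambda=\sum\lambda_ib_i$ for $\lambda\in\mathbb R^r$, and let $\Delta$ be the set of probability vectors. Every affine minorant of $p$ lies below some $b_\lambda$ with $\lambda\in\Delta$. So (2.1) gives $v(f_n,p)=\max_{\Delta}v(f_n,b_\lambda)$.

The concave functions $\lambda\mapsto v(f_n,b_\lambda)$ converge pointwise on $\mathbb R^r$ to a finite limit. Fix a cube containing $\Delta$ in its interior. For large $n$ they are finite at its vertices, hence on the cube. They therefore converge uniformly on $\Delta$ [13, Theorem 10.8], and $V(p)=\max_\Delta V(b_\lambda)$. Together with (3.1), this gives
$$V(g)=\sup\{V(b):b\text{ affine},\ b\le g\},\tag{3.2}$$
which is (1).

(2) Let $h_m$ be the supremum of the affine functions lying below all $f_n$ with $n\ge m$. Since $V(0)$ is finite, $h_m\in\Gamma(X)$ for large $m$. For affine $b$, the numbers $v(h_m,b)=\inf_{n\ge m}v(f_n,b)$ increase to $V(b)$. Now use (2.1) and (3.2), and interchange the two suprema.

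(3) If $f_n\to f$ in $\tau_A$, then $\varphi=f^*$. Conversely, if $\varphi$ is weak\* lower semicontinuous, then $\varphi=f^*$ for some $f\in\Gamma(X)$. Thus $V(b)=v(f,b)$ for affine $b$. By (2.1) and (3.2), $V=v(f,\cdot)$, and Lemma 2.1 applies. $\square$

**Theorem 3.3.** *Let $X$ be a normed space. The following are equivalent:*

(1) *$X$ is reflexive;*

(2) *every sequence $\langle f_n\rangle$ in $\Gamma(X)$ such that $\inf(f_n+g)$ has a finite limit for each $g\in\mathscr L$ is $\tau_A$-convergent;*

(3) *every such sequence is Mosco convergent to a proper function.*

*Proof.* Assume (1). Theorem 3.1 gives (3). For (2), note that the closed sets $\{y:f_n^*(y)\le m\text{ for all }n\ge m\}$ cover $X'$. By Baire's theorem, the finite convex function $\varphi$ is bounded above on some ball, so it is continuous. It is therefore weakly lower semicontinuous. By reflexivity, Theorem 3.2(3) applies.

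If $X$ is not reflexive, it contains a decreasing sequence of nonempty, bounded, closed, convex sets $C_n$ with empty intersection. For complete $X$ this is Šmulian's theorem; otherwise use the closed convex hulls of the tails of a divergent Cauchy sequence. Let $f_n$ be the indicator function of $C_n$. Each sequence $\langle v(f_n,g)\rangle$ is increasing and bounded. If $f$ were a limit in either sense and $f(x)<\infty$, then every neighborhood of $x$ would meet every $C_n$. This is impossible, so (2) and (3) fail. $\square$

**Example.** Finiteness of the limits cannot be dropped from (2). Beer's functions [3], given by $f_n(x)=\max\{-x/n,-1\}$ for $x\ge0$ and $f_n(x)=\infty$ for $x<0$, increase with $n$. So all their values converge in $[-\infty,\infty)$. They are Mosco convergent, as Theorem 3.1 requires, but not $\tau_A$-convergent.

**Corollary 3.4.** *Let $X$ be reflexive. A sequence $\langle f_n\rangle$ in $\Gamma(X)$ is Mosco convergent to a member of $\Gamma(X)$ if and only if $\inf(f_n+\varepsilon\|\cdot\|^2+g)$ has a finite limit for every $\varepsilon>0$ and $g\in\mathscr L$.*

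*Proof.* Necessity is well known. Such a sequence has a common minorant $-c(1+\|\cdot\|)$ [1, Chapter 3]. Hence approximate minimizers of the perturbed functions are bounded, and (i), (ii) and weak compactness give convergence of the infima.

Conversely, by Theorem 3.3, $\langle f_n+\varepsilon\|\cdot\|^2\rangle$ has a Mosco limit $F_\varepsilon\in\Gamma(X)$. The number $f(x)=F_\varepsilon(x)-\varepsilon\|x\|^2$ is the least value of $\limsup f_n(z_n)$ over sequences $z_n\to x$. So $f$ is independent of $\varepsilon$, belongs to $\Gamma(X)$, and satisfies (i). If $x_k\to x$ weakly, then $\liminf f_{n_k}(x_k)\ge f(x)-\varepsilon\sup_k\|x_k\|^2$ for every $\varepsilon$, which gives (ii). $\square$

## 4. RANDOM CONVEX FUNCTIONS

In this section $X$ is separable and reflexive. Mosco convergence in $\Gamma(X)$ is then the convergence of a Polish topology $\tau_M$ [1, Chapter 3]; see also [2]. A *random convex function* is a Borel measurable map from a probability space into $\langle\Gamma(X),\tau_M\rangle$. By (i), each $v(\cdot,g)$ is upper semicontinuous, hence Borel.

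Fix countable norm dense sets $D\subset X$ and $D'\subset X'$, with $0\in D$. For random convex functions $f_n$, put
$$\Phi_n(g)=E\arctan v(f_n,g).$$
For every $k$-Lipschitz $h\in\mathscr L$ we have
$$v(f,h)=\inf_{a\in D}\{v(f,kr_a)+h(a)\}.$$
Exhausting $D$ by finite sets and using bounded convergence, we see that $\Phi_n$ is admissible.

For $a\in D$ and $t,\varepsilon>0$, let $\mathscr H(a,t,\varepsilon)$ be the countable family of functions
$$2\varepsilon r_a+\max_{y\in F}\langle y,\cdot-a\rangle,$$
where $F$ is a nonempty finite subset of $\{y\in D':\|y\|\le t+\varepsilon\}$. All of them lie below $(t+3\varepsilon)r_a$.

**Lemma 4.1.** *If $\Phi_n\to\Phi$ pointwise on $\mathscr L$, then $\Phi(tr_a)\le\sup_{\mathscr H(a,t,\varepsilon)}\Phi$.*

*Proof.* Write $\mathscr H=\mathscr H(a,t,\varepsilon)$ and $b_y=\langle y,\cdot-a\rangle$. Let $K=\{y\in X':\|y\|\le t\}$, which is compact and metrizable in the weak topology. Every affine minorant of $tr_a$ lies below $b_y+\varepsilon r_a$ for some $y\in K\cap D'$. By (2.1) there is $y_n\in K\cap D'$ with
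$$v(f_n,tr_a)\le v(f_n,b_{y_n}+\varepsilon r_a).$$
Taking the first such point in an enumeration of $D'$ makes $y_n$ measurable. Along a subsequence, the laws of the $y_n$ converge to a probability measure $\nu$ on $K$.

Let $\alpha>\sup_{\mathscr H}\Phi$ and $0<\delta<1$. Choose a finite $F\subset K\cap D'$ such that the closed balls of radius $\varepsilon/2$ centered in $F$ cover a set of $\nu$-measure greater than $1-\delta$. Apply Lemma 2.3 to $h_0=2\varepsilon r_a+\max_Fb_y$ to obtain $S,\eta,N$. The set
$$O=\{y'\in X':b_{y'}<\max_{y\in F}b_y+\eta\text{ on }S\}$$
is weakly open and contains $F$. So $O'=O+\{y:\|y\|<\varepsilon\}$ is weakly open, and $\nu(O'\cap K)>1-\delta$.

Consequently, for infinitely many $n\ge N$, there is a finite set $F_n\subset O'\cap K$ with $P(y_n\in F_n)>1-\delta$. For each $y\in F_n$ choose $y'\in O\cap D'$ with $\|y-y'\|<\varepsilon$, and put $h=2\varepsilon r_a+\max_{y\in F_n}b_{y'}$. Then $h\in\mathscr H$ and $h\le h_0+\eta$ on $S$, so $\Phi_n(h)\le\alpha$.

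Also $h\ge b_y+\varepsilon r_a$ for $y\in F_n$. Thus $v(f_n,tr_a)\le v(f_n,h)$ with probability greater than $1-\delta$, and $\Phi_n(tr_a)\le\alpha+\pi\delta$. Since $\alpha$ and $\delta$ were arbitrary, the lemma follows. $\square$

**Theorem 4.2.** *Let $X$ be separable and reflexive, and let $\langle f_n\rangle$ be a sequence of random convex functions. Suppose that*

(a) *for all $g_1,\dots,g_r\in\mathscr L$, the vectors $(v(f_n,g_i))_{i\le r}$ converge in law in $[-\infty,\infty]^r$;*

(b) *the mass that the limit law of $v(f_n,t\|\cdot\|)$ gives to $\mathbb R$ tends to $1$ as $t\to\infty$.*

*Then $\langle f_n\rangle$ converges in law in $\langle\Gamma(X),\tau_M\rangle$. If in addition each $v(f_n,g)$ converges almost surely, with a null set that may depend on $g$, then almost surely $\langle f_n\rangle$ is Mosco convergent to a member of $\Gamma(X)$.*

*Proof.* By (a), $\Phi_n$ has a pointwise limit $\Phi$. The functions $t\mapsto\Phi(tr_a)$, $a\in D$, are increasing, so there is a countable unbounded set $T\subset(0,\infty)$ of common continuity points. Let $\mathscr C$ be the countable family consisting of $tr_a$, $(t+3/j)r_a$ and the members of $\mathscr H(a,t,1/j)$, for $a\in D$, $t\in T$ and positive integers $j$.

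Put $Jf=(v(f,g))_{g\in\mathscr C}$, and let $Q$ be the closure of $J(\Gamma(X))$ in $[-\infty,\infty]^{\mathscr C}$. The space $Q$ is compact and metrizable, and its members are increasing on $\mathscr C$. By (a), $Jf_n$ converges in law to a random element $W$ of $Q$.

For $w\in Q$ define
$$u_{a,t}(w)=\limsup_{j\to\infty}\ \sup\{w(h):h\in\mathscr H(a,t,1/j)\}.$$
The choice of $T$ ensures that $W((t+3/j)r_a)$ decreases almost surely to $W(tr_a)$. Hence $u_{a,t}(W)\le W(tr_a)$ almost surely. On the other hand, Lemma 4.1 and Fatou's lemma give
$$E\arctan u_{a,t}(W)\ge E\arctan W(tr_a).$$
So $u_{a,t}(W)=W(tr_a)$ almost surely.

Let $G$ be the Borel set of $w\in Q$ such that $u_{a,t}(w)=w(tr_a)$ for all $a\in D$ and $t\in T$, and $w(tr_0)$ is finite for all large $t\in T$. By the above, (b) and monotonicity in $t$, we have $P(W\in G)=1$.

We claim that *if $\psi_n\in\Gamma(X)$ and $J\psi_n\to w\in G$, then $\langle\psi_n\rangle$ is Mosco convergent to some $f_w\in\Gamma(X)$ depending only on $w$.* For large $t\in T$, the functions $x\mapsto v(\psi_n,tr_x)$ are eventually finite and $t$-Lipschitz. They converge on $D$, hence everywhere, to a continuous function $e_t$ determined by $w$. Let $x_k\to x$ weakly. For $h\in\mathscr H(a,t,\varepsilon)$ with $\varepsilon=1/j$,
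$$w(h)\le\liminf\psi_{n_k}(x_k)+(t+\varepsilon)\|x-a\|+2\varepsilon\sup_k\|x_k-a\|.$$
It follows that
$$e_t(a)=u_{a,t}(w)\le\liminf\psi_{n_k}(x_k)+t\|x-a\|.$$
Letting $a\to x$ gives (2.2), and Lemma 2.2 proves the claim.

By the claim and a diagonal choice, $w\mapsto f_w$ is continuous on $G$. Thus $f_W$ is a random convex function. For closed $F\subset\Gamma(X)$, the claim also gives
$$\limsup P(f_n\in F)\le P\big(W\in G\cap\operatorname{cl}J(F)\big)\le P(f_W\in F).$$
So $f_n\to f_W$ in law. Under the additional hypothesis, $Jf_n$ converges almost surely to a point of $G$, and the claim finishes the proof. $\square$

The nested sets in the proof of Theorem 3.3 show that reflexivity is needed to obtain a proper limit, even for nonrandom sequences.

## 5. MINIMIZERS AND THE RADON–NIKODÝM PROPERTY

Now let $X$ be any separable Banach space. In the next two lemmas, $\langle\mu_n\rangle$ is a sequence of Borel probability measures on $B$ such that $V_n(g)=\int g\,d\mu_n$ converges, to $V(g)$ say, for each $g\in\mathscr L$.

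Each $V_n$ is admissible. Indeed, if $h$ is $L$-Lipschitz and $h\le g+\eta$ on $S$, then $h\le g+\eta+(L+\operatorname{Lip}g)\,d(\cdot,S)$. The integral of $d(\cdot,S)$ can be made arbitrarily small with $S$ finite.

The proof of (3.1) used a single dual solution, and the proof of Lemma 4.1 used separability of $X'$. Neither is available here. Instead we extrapolate the affine minorants of $g$ slightly beyond $g$.

**Lemma 5.1.** *For each $g\in\mathscr L$, $V(g)=\sup\{V(p):p\text{ polyhedral},\ p\le g\}$.*

*Proof.* We may assume that $g$ is $1$-Lipschitz and $g(0)=0$. Let $b_1,b_2,\dots$ be affine functions supporting $g$ at a dense sequence of points of $B$. On $B$ we have $g=\sup b_i$ and $-3\le b_i\le1$. Put $p_m=\max_{i\le m}b_i$. Suppose, for a contradiction, that there is $\delta\in(0,1]$ with
$$V(g)-V(p_m)\ge2\delta\qquad\text{for all }m.$$

Set $c=\delta/4$, $\varepsilon=c\delta/3$, and
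$$b_{ij}=b_i+c(b_i-b_j).$$
These affine functions are $2$-Lipschitz, and $b_{ij}\le b_i+\delta$ on $B$. Let $\mathscr H$ consist of the maxima of $g$ and finitely many $b_{ij}$. Then $s=\sup_{\mathscr H}V$ is finite. Choose $h_0\in\mathscr H$ with $V(h_0)>s-\varepsilon$, and apply Lemma 2.3 with $\alpha=s+\varepsilon$ to obtain $S,\eta,N$.

The restrictions of the $b_i$ to $S$ form a bounded subset of $\mathbb R^S$. So we can choose $m$ such that for every $i$ there is $j(i)\le m$ with $|b_i-b_{j(i)}|\le\eta$ on $S$. Increasing $m$, we may assume that $h_0$ involves only functions $b_{ij}$ with $i\le m$. Then
$$h_0\le\max(g,p_m+\delta)\quad\text{on }B.\tag{5.1}$$

Put $h_k=\max(h_0,b_{1\,j(1)},\dots,b_{k\,j(k)})\in\mathscr H$. On $S$ we have $b_{i\,j(i)}\le g+\eta\le h_0+\eta$. Hence
$$V_n(h_k)\le s+\varepsilon\qquad(n\ge N,\ k\ge1).\tag{5.2}$$
Since $b_{i\,j(i)}\ge(1+c)b_i-cp_m$, we have on $B$
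$$\sup_kh_k\ \ge\ \max\{h_0,\ g+c(g-p_m)\}\ \ge\ h_0+c(g-p_m-\delta).$$
The second inequality is clear where $g-p_m\le\delta$. Elsewhere it holds because (5.1) gives $h_0=g$.

By (5.2) and monotone convergence,
$$V_n(h_0)+c\big(V_n(g)-V_n(p_m)-\delta\big)\le s+\varepsilon\qquad(n\ge N).$$
Letting $n\to\infty$ gives $s-\varepsilon+c\delta\le s+\varepsilon$. This contradicts $c\delta=3\varepsilon$. $\square$

Regard the $\mu_n$ as Radon measures on the weak\* compact unit ball $B''$ of $X''$, and let $\nu$ be a cluster point of this sequence. Elements of $X'$, and therefore polyhedral functions, extend continuously to $B''$. Hence
$$V(p)=\int p\,d\nu\qquad(p\text{ polyhedral}).\tag{5.3}$$

**Lemma 5.2.** *If $y_k\to0$ weak\* in $X'$, then $y_k\to0$ weakly in $L^2(\nu)$.*

*Proof.* The sequence is bounded. If the assertion fails, a subsequence converges weakly in $L^2(\nu)$ to some $w\ne0$. Put $\varepsilon=\|w\|_1/4$, where $\|\cdot\|_1$ is the norm of $L^1(\nu)$. By Mazur's theorem there are $z_k\in\operatorname{conv}\{y_i:i\ge k\}$ with $\sum_k\|z_k-w\|_1\le\varepsilon$. We still have $z_k\to0$ weak\*.

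Let $\mathscr H$ consist of the finite maxima of the functionals $z_j-z_k$. By (5.3), each $h\in\mathscr H$ satisfies
$$V(h)\le2\int\sup_k|z_k-w|\,d\nu\le2\varepsilon.$$
Apply Lemma 2.3 with $h_0=0$ and $\alpha=3\varepsilon$. As $z_k\to0$ on the resulting finite set, there are $N$ and $k_0$ such that
$$V_n(|z_j-z_k|)\le3\varepsilon\qquad(n\ge N;\ j,k\ge k_0).$$
Let $k\to\infty$. Dominated convergence gives $V_n(|z_j|)\le3\varepsilon$. Next let $n\to\infty$ to get $\|z_j\|_1\le3\varepsilon$. Finally let $j\to\infty$ to get $\|w\|_1\le3\varepsilon$, a contradiction. $\square$

**Theorem 5.3.** *Let $X$ be a separable Banach space. Let $\mu_n$ be Borel probability measures on $B$ such that $\int g\,d\mu_n$ converges for each $g\in\mathscr L$. Then there is a $B$-valued martingale $\langle M_k\rangle$ such that*
$$\lim_n\int g\,d\mu_n=\lim_kEg(M_k)\qquad(g\in\mathscr L).$$

*Proof.* Let $A\subset B''$ be Borel. By Lemma 5.2, the linear functional $y\mapsto\int_Ay\,d\nu$ on $X'$ is sequentially weak\* continuous. Since $X$ is separable and complete, the Krein–Šmulian theorem shows that it is given by a vector $m(A)\in X$. Clearly $\|m(A)\|\le\nu(A)$.

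Let $\mathscr F$ be the $\sigma$-field on $B''$ generated by a countable weak\* dense subset of the unit ball of $X'$. That ball is weak\* metrizable, so Lemma 5.2 shows that every $y\in X'$ belongs to $L^2(\mathscr F,\nu)$. Choose successively finer finite partitions $\pi_k$ generating $\mathscr F$. Define $M_k=m(A)/\nu(A)$ on each $A\in\pi_k$ of positive measure, and $M_k=0$ elsewhere.

Then $\langle M_k\rangle$ is a $B$-valued martingale, and $\langle y,M_k\rangle=E[y\mid\pi_k]\to y$ in $L^2(\nu)$. By (5.3), $Ep(M_k)\to V(p)$ for polyhedral $p$.

By Jensen's inequality, $Eg(M_k)$ increases with $k$ for every $g\in\mathscr L$. Each $M_k$ takes only finitely many values. So, with $p$ ranging over the polyhedral minorants of $g$,
$$\lim_kEg(M_k)=\sup_k\sup_pEp(M_k)=\sup_pV(p)=V(g),$$
where the last equality is Lemma 5.1. $\square$

Recall that $X$ has the Radon–Nikodým property if and only if every uniformly bounded $X$-valued martingale converges almost surely [7], [10, Chapter V].

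**Definition.** Let $Z_n$ be random vectors in $X$. Let $f_n$ be $\Gamma(X)$-valued maps on the same probability space, with $v(f_n,g)$ measurable for each $g\in\mathscr L$. We call $\langle f_n\rangle$ *uniformly well posed with minimizers $Z_n$* if for each $\varepsilon>0$ there is $\delta>0$, independent of $n$ and of the sample point, such that $f_n(x)\ge f_n(Z_n)+\delta$ whenever $\|x-Z_n\|\ge\varepsilon$.

In the next theorem, all limits of real quantities are required to be finite.

**Theorem 5.4.** *Let $X$ be a separable Banach space. The following are equivalent:*

(1) *$X$ has the Radon–Nikodým property;*

(2) *random vectors $Z_n$ in $X$ converge in law whenever $g(Z_n)$ converges in law for each $g\in\mathscr L$;*

(3) *random vectors $Z_n$ converge almost surely in norm whenever $g(Z_n)$ converges almost surely for each $g\in\mathscr L$;*

(4) *integrable random vectors $Z_n$ converge in law whenever $Eg(Z_n)$ converges for each $g\in\mathscr L$;*

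(5) *the minimizers of a uniformly well posed sequence $\langle f_n\rangle$ converge in law whenever the vectors $(v(f_n,g_i))_{i\le r}$ converge in law for all $g_1,\dots,g_r\in\mathscr L$.*

*Proof.* (1) $\Rightarrow$ (2). We first show that measures $\mu_n$ as in Theorem 5.3 converge weakly. By (1), $M_k$ converges almost surely to some $Z$. So $\int u\,d\mu_n\to Eu(Z)$ for all $u$ in the vector lattice $\mathscr L-\mathscr L$. This lattice contains the functions $\min\{1,k(\rho-r_a)^+\}$, and $1_O$ is an increasing limit of finite maxima of such functions for every open set $O$. Hence $\liminf\mu_n(O)\ge P(Z\in O)$, which is weak convergence. By scaling, $B$ may be replaced by any ball.

Now let $Z_n$ be as in (2), and let $R>0$. Take a continuous $\theta\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. Define probability measures on $2RB$ by
$$\int u\,d\mu_n=u(0)+E\big[\theta(\|Z_n\|)\,(u(Z_n)-u(0))\big].$$
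If $g\in\mathscr L$ is nonnegative, the pairs $(g(Z_n),\|Z_n\|)$ are tight. Their Laplace transforms converge, because $sg+t\|\cdot\|\in\mathscr L$ for $s,t\ge0$. So the pairs converge in law. As $g$ is bounded on $2RB$, the integrals $\int g\,d\mu_n$ converge. An arbitrary $g\in\mathscr L$ agrees on $2RB$ with $(g+C)^+-C$ for large $C$, so the same holds for it. Therefore $\langle\mu_n\rangle$ converges weakly.

The Prokhorov distance from $\mu_n$ to the law of $Z_n$ is at most $P(\|Z_n\|>R)$. This tends to $0$ uniformly in $n$ as $R\to\infty$. Thus the laws of the $Z_n$ form a Cauchy sequence for the Prokhorov metric, which is complete.

(2) $\Rightarrow$ (3). By (2), $\langle Z_n\rangle$ is tight. Let $D$ be countable and dense in $X$. Almost surely, $\rho(a)=\lim\|Z_n-a\|$ exists for all $a\in D$. Given $\varepsilon>0$, there is a finite $S\subset D$ with $P(d(Z_n,S)>\varepsilon)\le\varepsilon$ for all $n$. By Fatou's lemma, $P(\min_S\rho>\varepsilon)\le\varepsilon$. Hence $\inf_D\rho=0$ almost surely, and so $\langle Z_n\rangle$ is almost surely Cauchy.

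(2) $\Rightarrow$ (4). Since $E\|Z_n\|$ is bounded, the variables $g(Z_n)$ are tight. If $\phi$ is continuous, piecewise linear and compactly supported on $\mathbb R$, then $\phi\circ g$ is a linear combination of functions $(g-t)^+\in\mathscr L$. So $E\phi(g(Z_n))$ converges. Thus $g(Z_n)$ converges in law, and (2) applies.

(2) $\Rightarrow$ (5). Let $g\in\mathscr L$ be $1$-Lipschitz. Given $\varepsilon>0$, take $\delta$ from the definition and put $t=\delta/\varepsilon$. By convexity, $f_n(x)\ge f_n(Z_n)+t\|x-Z_n\|$ when $\|x-Z_n\|\ge\varepsilon$. It follows that
$$g(Z_n)-\varepsilon\le\frac{v(f_n,tg)-v(f_n,0)}{t}\le g(Z_n).$$
The middle term converges in law, and $\varepsilon$ is arbitrary. So $g(Z_n)$ converges in law, and (2) applies.

Finally, suppose (1) fails. Let $\langle Z_n\rangle$ be a uniformly bounded martingale that is not almost surely convergent. For $g\in\mathscr L$, the sequence $g(Z_n)$ is a bounded submartingale, so it converges almost surely and in mean. Thus (3) fails. The argument for (2) $\Rightarrow$ (3) shows that $\langle Z_n\rangle$ is not tight, so (2) and (4) fail. Taking $f_n$ to be the indicator function of $\{Z_n\}$ shows that (5) fails. $\square$

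The equivalence of (1)–(4) holds in an arbitrary Banach space for strongly measurable random vectors. Indeed, a sequence of such vectors lies almost surely in a separable subspace, Lipschitz convex functions extend from subspaces, and the Radon–Nikodým property is separably determined [10, Chapter III].
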